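# Square-Root Regret for Unstable Linear Control from Rich Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear quadratic regulator with rich observations, an agent controls an unknown linear system that it sees only through an unknown nonlinear sensor. It is given a class $\Phi$ that contains a decoder of the state. The existing guarantee for this problem bounds sample complexity, and it requires a stable, controllable system with Gaussian noise. We prove a regret bound that needs none of these assumptions and no initial stabilizing controller. Over $T$ episodes the regret is $\widetilde O(\sqrt{T\ln|\Phi|})$, with a prefactor polynomial in the horizon, the dimensions and the system norms. States and actions stay polynomially bounded from the first episode, and only logarithmically many episodes are stopped early. A lower bound shows that the dependence on $T$ and $\ln|\Phi|$ is optimal. The algorithm explores myopically, by perturbing a greedy action, and the analysis adapts the idea behind the myopic exploration gap of Dann et al. (2022). The result is statistical: the algorithm enumerates its hypothesis class.

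## 1. Introduction

Many control systems are physically simple but are observed through cameras or other complex sensors. Mhammedi et al. (2020) formalized this setting as the *RichLQR*. Their algorithm finds an $\varepsilon$-optimal policy from a number of episodes proportional to $\ln|\Phi|/\varepsilon^6$. It assumes controllability, Gaussian noise and open-loop stability. They leave the removal of the last two assumptions open, and give no regret bound.

Instability is the central obstacle to low regret. Their algorithm learns decoders from random open-loop inputs, which can be exponentially costly in an unstable system. Feedback would prevent this, but feedback requires a decoder. A learned decoder is reliable only on the distribution it was trained on, and its occasional mistakes corrupt the data used to improve it. This leads to the question:

> *Can an agent learn to control an unstable system from rich observations with $\sqrt T$ regret, without ever paying an exponential cost?*

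We show that it can, if it may stop an episode early. Our starting point is the analysis of $\varepsilon$-greedy by Dann et al. (2022). They observe that a value function can be ruled out without visiting the states of the optimal policy. It suffices to find a discrepancy in the neighborhood covered by its own perturbed greedy policy, and to bound how often such discrepancies occur. Their bound uses Bellman completeness and the Bellman Eluder dimension, and a general decoder class supplies neither. We retain the local test, apply it to the median of the surviving candidates, and count by halving.

Our contributions are as follows.

- We introduce the *myopic exposure gap*, which measures whether one perturbed action can settle a dispute between a candidate and the median. We show that local perturbations resolve disagreement among the candidates, and also reveal when they agree on a wrong answer.
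- We prove a regret bound of $\mathrm{poly}\cdot\sqrt{T\ln(2T|\Phi|)}$ for the RichLQR, allowing unstable and uncontrollable dynamics and any sub-Gaussian noise.
- We prove a lower bound of $\Omega(\sqrt{T\ln|\Phi|})$.

## 2. Preliminaries

**Episodic RichLQR.** States lie in $\mathbb R^d$ and actions in $\mathbb R^m$. An episode starts at $s_1=w_0$. At step $h\in[H]$ the agent sees $x_h\sim q(\cdot\mid s_h)$ and chooses $a_h$. Then
$$s_{h+1}=A_\star s_h+B_\star a_h+w_h,\qquad y_h=\|s_{h+1}\|_{G_\star}^2,$$
where $\|z\|_G^2=z^\top Gz$. The agent observes $y_h$ and pays $|a_h|^2+y_h$. A known positive definite action cost reduces to this form by a change of coordinates.

The noise vectors have mean zero, are independent of the past, and have laws that do not change across episodes. The matrices, the noise laws and $q$ are unknown. The agent has a finite class $\Phi$ containing a decoder $\phi_\star$ such that, for every $s$, $\phi_\star(x)=s$ almost surely under $q(\cdot\mid s)$.

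**Regret.** The agent may stop an episode at any time for a penalty $\kappa\ge0$. Let $J^\star$ be the optimal expected cost of a full episode when the system is known and the state is observed. We define
$$\operatorname{Reg}(T)=\mathbb E\big[\text{total cost in $T$ episodes}+\kappa\cdot\#\{\text{stopped episodes}\}\big]-TJ^\star .$$
We allow stopping because, even with observed states, an unknown unstable system can force a cost of $2^{\Omega(d)}$ along one uninterrupted trajectory (Chen and Hazan, 2021).

**Fractional lookahead.** For a system $(A,B,G)$, define the Riccati map by $z^\top\mathcal R(S)z=\min_a\{|a|^2+\|Az+Ba\|_S^2\}$. For real $k$, set
$$S^k=0\quad(k\le0),\qquad S^k=\min(k,1)\,G+\mathcal R(S^{k-1})\quad(k>0).$$
Integer $k$ gives the usual finite-horizon solution. We call the system *admissible* if $G\succeq I$ and $\|A\|,\|B\|,\|S^H\|\le L$, where $L\ge1$ is known.

**Assumption 1.** The true system is admissible, and $|w_h|\le L$ almost surely.

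Every stabilizable system with $G\succeq I$ is admissible for some $L$ independent of $H$. Corollary 1 treats unbounded noise.

**Notation.** We write $X\lesssim Y$ if $X\le cY$ for a fixed polynomial $c$ in $(L,H,d,m)$, and $O(Y)$ for a term whose absolute value is $\lesssim Y$. The algorithm has an integer scale $\sigma$, on which these polynomials do not depend. We take $\sigma$ to be a polynomial in $(L,H,d,m)$ so large that each such $c$ appearing in the proofs is below $\sigma^{0.01}$.

Let $\mathcal V$ consist of the vectors $\pm\mathbf 1_i$ and $\pm(\mathbf 1_i+\mathbf 1_j)$ for $i<j$, where $\mathbf 1_1,\dots,\mathbf 1_m$ is the standard basis of $\mathbb R^m$. Let $\mathcal V_0=\mathcal V\cup\{0\}$.

**Value function class.** A *candidate* is a tuple $f=(\phi,A,B,G)$. Here $\phi\in\Phi$, and $(A,B,G)$ belongs to a minimal $\sigma^{-H-3}/T$-net of the admissible systems, chosen inside that set. The class $\mathcal F$ of candidates satisfies
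$$\ell:=\ln(3|\mathcal F|)\le\ln|\Phi|+O(\ln(\sigma T)).$$
With $z$ the projection of $\phi(x)$ onto the ball of radius $\sigma^{1.1}$, define
$$Q_f^k(x,a)=|a|^2+\|Az+Ba\|_{S^k}^2=V_f^k(x)+\|a-\pi_f^k(x)\|^2_{\Lambda_f^k}.$$
Thus $\pi_f^k$ is the greedy action, $V_f^k$ is the minimum value, and $\Lambda_f^k=I+B^\top S^kB\succeq I$ does not depend on $x$. Let $f_\star$ pair $\phi_\star$ with the net point nearest to the true system.

## 3. Control with Myopic Exploration

The algorithm keeps a *committee* $\mathcal C\subseteq\mathcal F$ of surviving candidates, which is fixed during each episode. Fractions of candidates always refer to $\mathcal C$. Let $\bar V^k,\bar\pi^k,\bar\Lambda^k$ be the coordinatewise lower medians over $\mathcal C$, and put
$$\bar Q^k(x,a)=\bar V^k(x)+(a-\bar\pi^k(x))^\top\bar\Lambda^k(a-\bar\pi^k(x)).$$
The median provides a coarse controller. Online least squares refines it within a small ball.

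> **Algorithm 1: Control with myopic exploration**
>
> Set $p=\min\{1/2,\sqrt{\ell/T}\}$, $\mathcal C=\mathcal F$, and $W(f)=1$ for all $f\in\mathcal F$. In each episode:
>
> 1. Make the episode *noisy* with probability $p$, a *test* with probability $p$, and *greedy* otherwise.
> 2. Draw $v_1,\dots,v_H$ independently. Each is uniform on $\mathcal V$ with probability $1/(2H)$ and zero otherwise. Let $\Sigma$ be the covariance of this law. In a greedy episode, replace every $v_h$ by zero.
> 3. At step $h$, with $k=H-h+1$, let $b_h(f)$ be the projection of $\pi_f^k(x_h)$ onto the ball of radius $\sigma^{0.65}$ around $\bar\pi^k(x_h)$. Let $\hat a_h$ be the $W$-weighted average of $b_h(f)$ over $\mathcal F$. Propose $\hat a_h+\sigma^{0.9}v_h$.
> 4. In a test, also draw $(h^\dagger,v^\dagger)$ uniformly from $[H]\times\mathcal V$. Replace the proposal by $\bar\pi^k(x_h)+\sigma v^\dagger$ at step $h^\dagger$, and by $\bar\pi^k(x_h)$ at later steps.
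> 5. Pass the proposals through Algorithm 2. Afterwards, remove from $\mathcal C$ all candidates that failed.
> 6. If the episode was noisy and uninterrupted, let $C_h$ be the cost from step $h$ onward and set $Y_h=C_h\Sigma^{-1}v_h/(2\sigma^{0.9})$. Multiply each $W(f)$ by $\exp\big(-\tfrac12\sigma^{-3}\sum_h|b_h(f)-\hat a_h+Y_h|^2\big)$.

A noisy episode is $\varepsilon$-greedy with $\varepsilon=1/(2H)$. The next section defines failure, interruption and Algorithm 2.

## 4. Myopic Exposure Gap

Each step uses a lookahead $k_h$ from the grid $\mathcal K=\{0,1/\sigma,2/\sigma,\dots,H\}$. At step $h$, an omitted superscript means $k_h$. With $c_h=|a_h|^2+\min(k_h,1)y_h$, define the Bellman residual and the excess of $f$ by
$$\rho_h(f)=c_h+V_f^{k_h-1}(x_{h+1})-Q_f(x_h,a_h),\qquad e_h(f)=Q_f(x_h,a_h)-V_f(x_h)\ge0 .$$
Also put $\rho_0(f)=V_f^H(x_1)$. A candidate *fails* if some $|\rho_h(f)|$ exceeds $\sigma^{1.1}$.

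If the lookahead drops by exactly one per step from $h$ to $i$, telescoping gives
$$\sum_{j=h}^{i-1}c_j+V_f(x_i)=Q_f(x_h,a_h)+\sum_{j=h+1}^{i-1}e_j(f)+\sum_{j=h}^{i-1}\rho_j(f).\tag{1}$$
The term $V_f(x_i)$ is zero once the lookahead is exhausted. This pathwise identity plays the role of Lemma 3 in Dann et al. (2022). Since excesses are nonnegative, a candidate that predicts much more cost than is incurred must fail, whatever policy is followed.

**Definition 1 (myopic exposure gap).** The gap of $f$ at $(x,k)$ is
$$\alpha^k(f,x)=\max_{v\in\mathcal V}\big[Q_f^k(x,\bar\pi^k(x)+\sigma v)-\bar Q^k(x,\bar\pi^k(x)+\sigma v)\big].$$
A direction $v$ *exposes* $f$ if the bracket is at least $\sigma^{1.4}$.

To use a large gap, we must be able to follow the median after the perturbation. This requires the committee to be nearly unanimous.

**Definition 2 (agreement).** Let $\zeta_f^k=(V_f^k,\sigma\pi_f^k,\sigma^2\Lambda_f^k)$, with coordinatewise median $\bar\zeta^k$.

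- A candidate $f\in\mathcal C$ is an *inlier* at $(x,k)$ if $\|\zeta_f^{k'}(x)-\bar\zeta^{k'}(x)\|_\infty\le\sigma^{1.3}$ for all $k'\le k$ in $\mathcal K$.
- The committee *agrees* at $(x,k)$ if all but a $1/(4H)$ fraction are inliers.
- A direction $v\in\mathcal V_0$ *splits* two inliers if their values $Q^k_f(x,\bar\pi^k(x)+\sigma v)$ differ by at least $\sigma^{1.2}$.

> **Algorithm 2: Supervising one episode**
>
> Start with $k=H$. On seeing $x_h$, apply the first rule whose condition holds.
>
> 1. **Stop.** If at least a $\sigma^{-2}$ fraction has failed, stop the episode.
> 2. **Shorten.** If the committee does not agree at $(x_h,k)$, consider all $k'<k$ at which it agrees and all $v\in\mathcal V_0$. Choose $(k',v)$ to split the most pairs. Set $k=k'$ and play $\bar\pi^k(x_h)+\sigma v$.
> 3. **Probe.** If Shorten was used earlier in this episode and some $v\in\mathcal V$ exposes at least a $\sigma^{-2}$ fraction, play $\bar\pi^k(x_h)+\sigma v$.
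> 4. **Follow.** If Shorten was used earlier in this episode, play $\bar\pi^k(x_h)$.
> 5. **Accept.** Play the proposal.
>
> After acting, record $k_h=k$ and decrease $k$ by one. End the episode if $k\le0$.

An episode is *interrupted* if Shorten is used or at least a $\sigma^{-2}$ fraction has failed by its end. An uninterrupted episode accepts all $H$ proposals.

A *witness* is a candidate that has not failed and has been an inlier at every $(x_h,k_h)$ so far. The committee agrees whenever an action is played. Hence a witness exists as long as less than a $\sigma^{-2}$ fraction has failed.

**Lemma 1.** *Suppose an episode exhausts its lookahead and ends with a witness. Suppose it plays $\bar\pi(x_h)+\sigma v$, where $v$ exposes $f$, and afterwards plays median actions without shortening. Then $f$ fails.*

**Lemma 2.** *Almost surely, all states and actions have norm $\lesssim\sigma$, and $f_\star$ never fails. In an uninterrupted noisy episode, the norms are $\lesssim\sigma^{0.9}$.*

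## 5. When Are Myopic Exposure Gaps Large?

The committee can be unreliable in two ways: its members may disagree, or they may agree and be wrong. Proofs for this section and the previous one are in Appendix A.

### 5.1 The Committee Disagrees

If candidates recommend very different actions, following any of them may destabilize the system. However, all candidates coincide at lookahead zero, and their predictions vary continuously with the lookahead. Some intermediate lookahead therefore has disagreement that is small enough to act on and large enough to measure.

**Lemma 3.** *Whenever Shorten is used, its choice splits a fraction $\gtrsim1/\sigma$ of the ordered pairs in $\mathcal C$. In particular, the new lookahead is positive.*

If both members of a split pair are to survive, one of them must later object strongly to a median action. At its first objection it has a large exposure gap. This gives the following.

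**Lemma 4.** *In every interrupted episode, at least a $\sigma^{-2}$ fraction fails. Consequently, at most $\sigma^2\ell$ episodes are interrupted.*

### 5.2 The Committee Agrees but Is Wrong

The true candidate may belong to a tiny minority. We show that if the median action is far from its action, then $f_\star$ itself has a large gap at an observation that noisy episodes reach. Since $f_\star$ cannot fail, a test that perturbs there in the exposing direction must be interrupted.

Let $\delta_h=\bar\pi(x_h)-\pi_{f_\star}(x_h)$. Call an episode *good* if it is uninterrupted and $|\delta_h|\le\sigma^{0.65}$ for all $h$.

**Lemma 5.** *Conditionally on all previous episodes,*
$$\mathbb P_{\rm noisy}(\text{not good})\lesssim\mathbb P_{\rm noisy}(\text{interrupted})+\mathbb P_{\rm test}(\text{interrupted}).$$

The inequality has no additive error. Large decoding mistakes, however rare, are therefore charged to the interruption budget of Lemma 4.

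## 6. Theoretical Guarantees

**Theorem 1 (Regret Upper Bound).** *Under Assumption 1, there is a choice of $\sigma=\mathrm{poly}(L,H,d,m)$ for which Algorithm 1 has the following properties. Almost surely, all states and actions have norm $\lesssim\sigma$ and at most $\sigma^2\ell$ episodes are stopped. Moreover,*
$$\operatorname{Reg}(T)\le\mathrm{poly}(L,H,d,m)\cdot\Big(\sqrt{T\ln(2T|\Phi|)}+\kappa\ln(2T|\Phi|)\Big).$$

The bound involves no stability margin, controllability parameter or lower bound on the noise covariance. It places no regularity condition on the sensor or on the incorrect decoders. For comparison, an explore-then-commit conversion of the $\varepsilon^{-6}$ rate of Mhammedi et al. (2020) would give $T^{6/7}$, and only under their assumptions.

**Corollary 1.** *Suppose the noise satisfies only $\mathbb P(|w_h|>Lt)\le2e^{-t^2}$ for all $t\ge0$. Then the regret bound of Theorem 1 is attained with a prefactor $\mathrm{poly}(L,H,d,m,\ln(2T))$.*

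### 6.1 Lower Bound

**Theorem 2 (Regret Lower Bound).** *Let $1\le K\le T$ and $\kappa\ge3$. There is a class $\Phi$ of size $2^K$ such that every algorithm has $\operatorname{Reg}(T)\ge\sqrt{KT}/26$ on some instance that satisfies the conditions of Corollary 1 with $H=d=m=1$ and $L=2$.*

### 6.2 Proof Sketch of Theorem 1

Let $u_h$ be the difference between $\hat a_h$ and the optimal action. The vector $Y_h$ estimates half the gradient of the optimal Q-function at $\hat a_h$. It is biased because later actions are imperfect. Those actions raise the cost only to second order, so the bias is of order $\sigma^{-0.9}\sum_{j>h}|u_j|^2$.

In good episodes $|u_h|\lesssim\sigma^{0.65}$, so the effect of this bias is a small fraction of the error being corrected. Online least squares then bounds the cumulative squared error in noisy episodes by $\mathrm{poly}\cdot\ell$. Lemmas 4 and 5 give the same bound on the expected number of noisy episodes that are not good.

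A noisy episode contains no perturbation with probability at least $1/2$, so these bounds transfer to greedy episodes at a factor of $2/p$. Exploration costs $\mathrm{poly}\cdot pT$, and the choice of $p$ balances the two terms. Appendix C gives the full proof.

## 7. Related Work

The closest work is Mhammedi et al. (2020). Their algorithm is oracle-efficient, whereas ours is not. Dean and Recht (2021) learn perception maps nonparametrically. Tian et al. (2023, 2026) learn representations from costs when the observations are linear. Amortila et al. (2024) show that many tractable classes of dynamics become intractable under rich observations, so guarantees for the latent problem do not transfer automatically.

With observed states and a stabilizing controller, simple action noise gives $\sqrt T$ regret (Mania et al., 2019), which is optimal (Simchowitz and Foster, 2020). Chen and Hazan (2021) and Hu et al. (2022) study learning to stabilize from observed states.

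Several of our tools have earlier sources. The principle of local refutation comes from Dann et al. (2022). Fractional lookahead is related to discount annealing (Lamperski, 2020; Perdomo et al., 2021), although we adjust it within an episode according to the committee's disagreement. The counting argument is halving (Littlestone, 1988). Elimination by Bellman residuals appears in Jiang et al. (2017), and discarding controllers that contradict the data goes back at least to Safonov and Tsao (1997). The refinement step combines a one-point gradient estimate (Flaxman et al., 2005), exponential weights (Cesa-Bianchi and Lugosi, 2006), and the second-order behavior of policy iteration in linear control (Hewer, 1971).

## 8. Conclusion and Future Work

With early stopping, an unstable system can be controlled from rich observations at the optimal rate in $T$ and $\ln|\Phi|$, using only perturbations of a greedy action. Our polynomial prefactor has high degree, and we have not tried to optimize it. The main remaining question is computational: can the committee be replaced by calls to a regression oracle? Approximate decodability and non-quadratic costs are further directions.

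## Appendix A. Proofs for Sections 4 and 5

We use two elementary facts, Lemmas 7 and 8, from Appendix D. By Definition 2, an inlier $f$ satisfies
$$|V_f-\bar V|\le\sigma^{1.3},\qquad|\pi_f-\bar\pi|\lesssim\sigma^{0.3},\qquad\|\Lambda_f-\bar\Lambda\|\lesssim\sigma^{-0.7}.\tag{2}$$
Hence its excess at the median action is $\lesssim\sigma^{0.6}$, and
$$|Q_f(x,a)-\bar Q(x,a)|\lesssim\sigma^{1.3}\quad\text{whenever }|a-\bar\pi(x)|\le2\sigma.\tag{3}$$
Every action played lies within $2\sigma$ of the median action.

**Proof of Lemma 1.** Let $C$ be the sum of the $c_j$ from step $h$ onward. Apply (1) to the witness and use (3). This gives $C\le\bar Q(x_h,a_h)+O(\sigma^{1.3})$. If $f$ did not fail, (1) would give $Q_f(x_h,a_h)\le C+H\sigma^{1.1}$. Together these contradict $Q_f(x_h,a_h)\ge\bar Q(x_h,a_h)+\sigma^{1.4}$. ∎

**Proof of Lemma 2.** Suppose $a_h$ is played, and let $g$ be a witness at that moment. Suppose all actions so far lie within $r$ of the medians, where $\sigma^{0.9}\le r\le2\sigma$. Then $e_j(g)\lesssim r^2$ by (2).

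Values are nondecreasing in the lookahead by Lemma 7, so telescoping gives
$$\sum_{j<h}c_j+Q_g(x_h,a_h)\le\sum_{j=1}^he_j(g)+\sum_{j=0}^{h-1}\rho_j(g)\lesssim r^2 .$$
For $j<h$ we have $k_j>1$, so $c_j\ge|s_{j+1}|^2$. Also $Q_g(x_h,a_h)\ge|a_h|^2$ and $|s_1|\le L$. Thus $|s_h|,|a_h|\lesssim r$, and the dynamics give $|s_{h+1}|\lesssim r$. We may always take $r=2\sigma$. In an uninterrupted noisy episode we may take $r=2\sigma^{0.9}$.

In particular, true states are never clipped. With the exact system matrices, the residual would be
$$2\langle A_\star s_h+B_\star a_h,S^{k_h}w_h\rangle+\|w_h\|^2_{S^{k_h}}=O(\sigma).$$
By Lemma 7, rounding to the net changes this by $O(1)$. Finally, $\rho_0(f_\star)\lesssim1$. So $f_\star$ never fails. ∎

**Proof of Lemma 3.** Fix $x$ and let $D^k(f)=\|\zeta_f^k(x)-\bar\zeta^k(x)\|_\infty$, so that $D^0(f)=0$. Decoded states have norm at most $\sigma^{1.1}$. By Lemma 7, one grid step therefore changes each $\zeta_f^k(x)$ by $O(\sigma^{2.2}/\sigma)$. The median is 1-Lipschitz in the sup norm, so one grid step changes $D^k(f)$ by less than $\sigma^{1.3}/2$.

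Let $k^*$ be the smallest lookahead at which the committee does not agree. For each non-inlier $f$ at $k^*$, let $k(f)$ be the first grid point with $D^{k(f)}(f)>\sigma^{1.3}/2$. Then $f$ is still an inlier at $k(f)$, so $k(f)<k^*$.

Apply the pigeonhole principle to $k(f)$, the deviating coordinate and its sign. We obtain $k'<k^*$ and a set $U$ of inliers at $k'$, of fraction $\gtrsim1/\sigma$, whose members all deviate by more than $\sigma^{1.3}/2$ in the same coordinate and direction. At least half of the committee lies weakly on the other side of that coordinate's median. Since the committee agrees at $k'$, the inliers on that side form a set $U'$ of fraction at least $1/4$.

Take $f\in U$ and $g\in U'$, and write $u_f=\bar\pi-\pi_f$ at lookahead $k'$. By (2), the difference $Q_f-Q_g$ at the action $\bar\pi+\sigma v$ is
$$\big[V_f-V_g+O(\sigma^{0.6})\big]+2\sigma\langle v,\Lambda_fu_f-\Lambda_gu_g\rangle+\sigma^2v^\top(\Lambda_f-\Lambda_g)v,$$
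where the bracket does not depend on $v$. Suppose no $v\in\mathcal V_0$ splits the pair. Lemma 8 then bounds each of $|V_f-V_g|$, $\sigma|\Lambda_fu_f-\Lambda_gu_g|$ and $\sigma^2\|\Lambda_f-\Lambda_g\|$ by $O(\sigma^{1.2})$. Since $\Lambda_f\succeq I$,
$$\sigma|\pi_f-\pi_g|\le\sigma|\Lambda_fu_f-\Lambda_gu_g|+\sigma\|\Lambda_f-\Lambda_g\|\,|u_g|\lesssim\sigma^{1.2}.$$
Thus $\|\zeta_f-\zeta_g\|_\infty\lesssim\sigma^{1.2}$, a contradiction. So every pair in $U\times U'$ is split by some $v$, and one $v$ splits at least a $1/|\mathcal V_0|$ share of them. At lookahead zero no pair is split, so the maximizing lookahead is positive. ∎

**Proof of Lemma 4.** Suppose Shorten is used but less than a $\sigma^{-2}$ fraction fails. Then the episode exhausts its lookahead and ends with a witness $g$. Let $h$ be the last step at which Shorten or Probe is used. If it is Probe, Lemma 1 shows that at least a $\sigma^{-2}$ fraction fails, a contradiction. So it is Shorten.

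Consider a pair that is split at step $h$ and in which neither member fails. By (1), their total excesses after step $h$ differ by at least $\sigma^{1.2}-2H\sigma^{1.1}>H\sigma^{1.1}$. Hence one member $f$ has a first step $i>h$ with $e_i(f)>\sigma^{1.1}$. We claim that $f$ is exposed at step $i$.

Both $f$ and $g$ are inliers at step $h$, and both have excess at most $\sigma^{1.1}$ at each step strictly between $h$ and $i$. So (1) and (3) give $|V_f(x_i)-V_g(x_i)|\lesssim\sigma^{1.3}$, and therefore $|V_f(x_i)-\bar V(x_i)|\lesssim\sigma^{1.3}$.

Being an inlier at step $h$ covers all shorter lookaheads, and $\Lambda_f$ and $\bar\Lambda$ do not depend on $x$. Hence $\sigma^2\|\Lambda_f^{k_i}-\bar\Lambda^{k_i}\|\lesssim\sigma^{1.3}$. With $u=\bar\pi(x_i)-\pi_f(x_i)$, it follows that
$$(Q_f-\bar Q)(x_i,\bar\pi+\sigma v)\ge2\sigma\langle v,\Lambda_fu\rangle-O(\sigma^{1.3}).$$
Now $|\Lambda_fu|^2\ge u^\top\Lambda_fu=e_i(f)>\sigma^{1.1}$. For a suitable signed basis vector $v$, the right side is at least $2\sigma^{1.55}/\sqrt m-O(\sigma^{1.3})\ge\sigma^{1.4}$. This proves the claim.

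Probe is not used after step $h$, so each choice of $(i,v)$ exposes less than a $\sigma^{-2}$ fraction. Every split pair contains a failed or an exposed member. The fraction of split pairs is thus at most $2(1+H|\mathcal V|)\sigma^{-2}$, contradicting Lemma 3.

Finally, $f_\star$ always remains in $\mathcal C$. After $N$ interruptions we have $1\le|\mathcal F|(1-\sigma^{-2})^N$, so $N\le\sigma^2\ell$. ∎

**Proof of Lemma 5.** At an accepted step $h$, write
$$\Delta_h(a)=(\bar Q-Q_{f_\star})(x_h,a),\qquad\Lambda_h=\Lambda_{f_\star}^{k_h},\qquad M_h=\bar\Lambda^{k_h}-\Lambda_h,\qquad\xi_h=a_h-\bar\pi(x_h).$$
Here $k_h=H-h+1$, so $M_h$ is determined by the previous episodes. For every $\xi$,
$$\Delta_h(\bar\pi+\xi)=\Delta_h(\bar\pi)-2\langle\xi,\Lambda_h\delta_h\rangle+\xi^\top M_h\xi.\tag{4}$$
In an uninterrupted episode, subtract (1) for $f_\star$ from (1) for a witness, and use (2) and (3). This gives
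$$\Delta_h(a_h)=\sum_{j>h}\Big(\|\delta_j\|_{\Lambda_j}^2+2\langle\xi_j,\Lambda_j\delta_j\rangle-\xi_j^\top M_j\xi_j\Big)+O(\sigma^{1.3}).\tag{5}$$

*Step 1: tests detect exposure.* Call a noisy episode *clean* if it is uninterrupted and no direction exposes $f_\star$ at any step.

A test with $h^\dagger=h$ has the same law as a noisy episode up to the observation $x_h$. If that step is accepted and $v^\dagger$ exposes $f_\star$, then Lemmas 1 and 2 force the test to be interrupted. Summing over $(h^\dagger,v^\dagger)$ gives
$$\eta:=\mathbb P_{\rm noisy}(\text{not clean})\le\mathbb P_{\rm noisy}(\text{interrupted})+H|\mathcal V|\,\mathbb P_{\rm test}(\text{interrupted}).$$
It suffices to prove $\mathbb P_{\rm noisy}(\text{not good})\le4H|\mathcal V|\eta$. We may therefore assume $4H|\mathcal V|\eta<1$. Under this assumption we show that every clean episode is good.

*Step 2: accurate curvature gives accurate actions.* Suppose $\|M_j\|\le\sigma^{-0.4}$ for all $j\ge h$. In a clean episode, let $D=\max_{j\ge h}|\delta_j|$, attained at step $i$.

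We have $|\xi_j|\le2\sigma^{0.9}$, and Lemma 2 gives $D\lesssim\sigma^{0.9}$. So (5) yields $|\Delta_i(a_i)|\lesssim\sigma^{0.9}D+\sigma^{1.4}$. By (4), the same bound holds for $|\Delta_i(\bar\pi)|$.

Since $f_\star$ is not exposed, $\Delta_i(\bar\pi+\sigma v)>-\sigma^{1.4}$ for every signed basis vector $v$. Using (4) and $|\Lambda_i\delta_i|\ge D$, we obtain
$$\sigma D\lesssim\sigma^{0.9}D+\sigma^{1.4}+\sigma^2\cdot\sigma^{-0.4}.$$
Hence $D\lesssim\sigma^{0.6}$, and so $D\le\sigma^{0.65}$.

*Step 3: the curvature is accurate.* We prove $\|M_h\|\le\sigma^{-0.4}$ by backward induction. Assume the bound for all steps after $h$.

For $v\in\mathcal V_0$, let $E_v$ be the event that $v_h=v$ and all other $v_j$ vanish. These events are disjoint, and each has probability at least $1/(4H|\mathcal V|)$. Thus
$$\sum_{v\in\mathcal V_0}\mathbb P_{\rm noisy}(\text{not clean}\mid E_v)\le4H|\mathcal V|\eta<1 .$$
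The history up to $x_h$ has the same law under every $E_v$. So there is one such history from which, for every $v$, the continuation under $E_v$ is clean with positive probability.

In these continuations $|\xi_j|\le\sigma^{0.65}$ for $j>h$, and Step 2 gives $|\delta_j|\le\sigma^{0.65}$ for $j>h$. By (5),
$$|\Delta_h(\hat a_h+\sigma^{0.9}v)|\lesssim\sigma^{1.3}\qquad\text{for all }v\in\mathcal V_0 .$$
These are values of a single quadratic in $v$, whose quadratic part is $\sigma^{1.8}M_h$. Lemma 8 gives $\|M_h\|\lesssim\sigma^{-0.5}$, with a constant that does not grow along the induction. Hence $\|M_h\|\le\sigma^{-0.4}$.

Step 2 with $h=1$ now shows that every clean episode is good. ∎

## Appendix B. Proof of the Regret Lower Bound

**Construction.** Take $A_\star=B_\star=G_\star=1$, $w_1\sim N(0,1)$ and $\gamma^4=K/(10T)$. The initial state is uniform on $\{\pm\gamma\}$. Under $\theta\in\{\pm1\}^K$, the observation is $(i,\theta_i\operatorname{sign}s_1)$, with $i$ uniform on $[K]$. The decoders are $\phi_\theta(i,\xi)=\theta_i\xi\gamma$.

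The law of the observation does not depend on $\theta$. An action $a$ has expected regret $r=2(a+s_1/2)^2$. Therefore $a^2\le r+\gamma^2/2$, and $r\ge\gamma^2/2$ whenever $as_1\ge0$. Stopping is worse than playing zero and ignoring the cost, so we assume the agent never stops.

**Information in one episode.** The cost reveals only $|a+s_1+w_1|$. For $\mu\ge0$, the density of $|\mu+w_1|$ at $z\ge0$ is $\sqrt{2/\pi}\,e^{-(z^2+\mu^2)/2}\cosh(\mu z)$. The symmetrized KL divergence between parameters $\mu$ and $\nu$ is therefore $\Psi(\mu)-\Psi(\nu)$, where
$$\Psi(t)=\mathbb E\,\psi(t+w_1),\qquad\psi(z)=\ln\cosh(\mu z)-\ln\cosh(\nu z).$$
The derivative of $\lambda\mapsto\lambda\operatorname{sech}^2(\sqrt\lambda z)$ is $(1-u\tanh u)\operatorname{sech}^2u$ with $u=\sqrt\lambda z$, and this lies in $[-1,1]$. Hence $|\psi''|\le|\mu^2-\nu^2|$.

Since $\Psi$ is even, $|\Psi'(t)|\le|t|\,|\mu^2-\nu^2|$. The divergence is thus at most $(\mu^2-\nu^2)^2/2$. For $\mu,\nu=|a\pm\gamma|$, this equals $8a^2\gamma^2$.

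**Averaging.** Let $\bar R$ be the regret averaged over uniform $\theta$, and suppose $\bar R<T\gamma^2/8$. Let $\theta^{(i)}$ be $\theta$ with bit $i$ flipped. By the chain rule,
$$\frac1K\sum_i\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(i)}})\le\frac{8\gamma^2(\bar R+T\gamma^2/2)}{K}\le\frac12 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

Each new observation is independent of the past. The two-point testing bound therefore shows that $as_1\ge0$ with average probability at least $1/4$ in every episode. This gives $\bar R\ge T\gamma^2/8$, a contradiction. Hence $\bar R\ge T\gamma^2/8\ge\sqrt{KT}/26$. ∎

## Appendix C. Proofs for the Regret Upper Bound

In this appendix, $S_h,\Lambda_h,V_h$ and the optimal gain $K_h$ refer to the exact system at lookahead $H-h+1$. Put $u_h=\hat a_h-K_hs_h$ and $z_h=A_\star s_h+B_\star a_h$. In an uninterrupted noisy or greedy episode, completing the square gives
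$$C_h=V_h(s_h)+\sum_{j\ge h}\Big(\|u_j+\sigma^{0.9}v_j\|_{\Lambda_j}^2+2\langle z_j,S_jw_j\rangle+\|w_j\|_{S_j}^2\Big).\tag{6}$$
The same calculation shows that $J^\star=\mathbb EV_1(s_1)+\sum_j\mathbb E\|w_j\|_{S_j}^2$.

Conditioning on a good episode would destroy the independence of the noise, so we truncate instead. Let $I_j$ indicate that step $j$ is reached and accepted and that $|\delta_j|\le\sigma^{0.65}$. This indicator is determined before $v_j$ and $w_j$ are used. We draw all $v_j$ and $w_j$ even if the episode ends early.

Let $\tilde u_j=I_ju_j$. Define $\tilde C_h$ by (6), with $V_h(s_h),u_j,z_j$ replaced by $I_hV_h(s_h),\tilde u_j,I_jz_j$. By Lemmas 2 and 7, we always have $|\tilde u_j|\le3\sigma^{0.65}$ and $|\tilde C_h|\lesssim\sigma^2$. In good episodes, $\tilde C_h=C_h$.

Conditionally on the episodes before $t$, define
$$q_t=\mathbb P_{\rm noisy}(\text{not good}),\qquad r_t=\mathbb E_{\rm noisy}\sum_h|\tilde u_h|^2 .$$
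Noisy episodes and tests each occur with probability $p$. So Lemmas 4 and 5 give
$$p\,\mathbb E\sum_tq_t\lesssim\sigma^2\ell.\tag{7}$$

**Lemma 6.** *We have $p\,\mathbb E\sum_tr_t\lesssim\sigma^5\ell$.*

**Proof.** In a noisy episode, set
$$g_h=\frac{\langle\Sigma^{-1}v_h,\tilde u_h\rangle}{2\sigma^{0.9}},\qquad Z=\sum_h\Big(g_h\tilde C_h-\tfrac12|\tilde u_h|^2\Big).$$
Since $\|\Sigma^{-1}\|\lesssim1$, we have $|g_h|\lesssim\sigma^{-0.25}$. Expand $\mathbb E[g_h\tilde C_h]$ using (6). The following terms contribute zero:

- $I_hV_h(s_h)$, $\|\tilde u_h\|_{\Lambda_h}^2$ and $\|v_h\|_{\Lambda_h}^2$, because $v_h$ is symmetric and independent of the past;
- terms linear in $w_j$ for $j\ge h$, or in $v_j$ for $j>h$, because these vectors have conditional mean zero;
- $\|w_j\|_{S_j}^2$ for $j\ge h$ and $\|v_j\|_{\Lambda_j}^2$ for $j>h$, because they are independent of $g_h$, which has mean zero.

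The cross term $2\sigma^{0.9}\langle v_h,\Lambda_h\tilde u_h\rangle$ contributes $\mathbb E\|\tilde u_h\|^2_{\Lambda_h}$. Therefore
$$\mathbb E[g_h\tilde C_h]=\mathbb E\|\tilde u_h\|_{\Lambda_h}^2+\mathbb E\Big[g_h\sum_{j>h}\|\tilde u_j\|_{\Lambda_j}^2\Big].$$
Sum over $h$ and use $\Lambda_h\succeq I$. This gives
$$\mathbb E_{\rm noisy}Z\ge\big(\tfrac12-O(\sigma^{-0.25})\big)r_t\ge r_t/4.\tag{8}$$

Next consider the loss $\mathcal L(b)=\frac12\sum_h|b_h-\hat a_h+Y_h|^2$. Since $|Y_h|\lesssim\sigma^{1.1}$, we have $2\mathcal L\le\sigma^3$ on the product of the projection balls. Hence $\exp(-\sigma^{-3}\mathcal L)$ is concave there. By Jensen's inequality, each update multiplies the total weight by at most $\exp(-\sigma^{-3}\mathcal L(\hat a))$.

Let $X_t=\mathcal L(\hat a)-\mathcal L(b(f_\star))$ in episodes with an update, and $X_t=0$ otherwise. Comparing the total weight with $W(f_\star)$ gives $\sum_tX_t\le\sigma^3\ell$ on every sample path.

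In a good noisy episode, $b_h(f_\star)=\pi_{f_\star}(x_h)$, which is within $1/T$ of $K_hs_h$ by Lemma 7. Expanding the squares gives $|X_t-Z|\le\sigma^3/T$. In every noisy episode, $|X_t|,|Z|\le\sigma^3$. Together with (8), these bounds give
$$\frac p4\,\mathbb E\sum_tr_t\le\sigma^3\ell+\sigma^3+2\sigma^3p\,\mathbb E\sum_tq_t .$$
The claim follows from (7). ∎

**Proof of Theorem 1.** The almost sure statements follow from Lemmas 2 and 4, since every stopped episode is interrupted. In particular, each episode costs $\lesssim\sigma^2$.

A greedy episode has the law of a noisy episode conditioned on $v_1=\dots=v_H=0$. This event has probability at least $1/2$. So a greedy episode fails to be good with probability at most $2q_t$, and (6) gives
$$\mathbb E_{\rm greedy}\tilde C_1\le J^\star+\mathbb E_{\rm greedy}\sum_h\|\tilde u_h\|_{\Lambda_h}^2\le J^\star+O(r_t).$$
Its cost equals $\tilde C_1$ when it is good. Its expected regret, excluding penalties, is therefore $\lesssim r_t+\sigma^2q_t$.

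Adding the other episodes and the penalties, and using (7) and Lemma 6,
$$\operatorname{Reg}(T)\lesssim\sigma^2pT+\sigma^5\ell/p+\kappa\sigma^2\ell .$$
If $p=\sqrt{\ell/T}$, this is $\lesssim\sigma^5\sqrt{T\ell}+\kappa\sigma^2\ell$. Otherwise $T\le4\ell$, and the total cost is $\lesssim\sigma^2T\le2\sigma^2\sqrt{T\ell}$. Substituting the bound on $\ell$ completes the proof. ∎

**Proof of Corollary 1.** Fix $\eta\in(0,1)$ and put $R=L\sqrt{\ln(2/\eta)}$. For each noise vector $w$, use independent randomness to enlarge $\{|w|>R\}$ to an event $E$ of probability exactly $\eta$. Let $w'=w$ outside $E$, and $w'=\mathbb E[w\mid E]$ on $E$. Then $w'$ has mean zero, its covariance is at most that of $w$, and
$$|w'|\le R+\eta^{-1}\mathbb E(|w|-R)_+\le R+L .$$

Run Algorithm 1 with $R+L$ in place of $L$, playing zero if the committee ever becomes empty. Theorem 1 applies to the system driven by $w'$, whose optimal cost is at most $J^\star$. The runs on the two systems can be coupled to coincide except with probability $T(H+1)\eta$.

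Clipping ensures that actions always have norm at most $\sigma^2$. So the total cost on the original system has $L_2$ norm at most $T\sigma^{cH}$, for an absolute constant $c$. Take $\eta=(\sigma T)^{-c'H}$ with $c'$ a sufficiently large absolute constant. By Cauchy–Schwarz, the exceptional event adds at most $1+\kappa$ to the regret. Since $R$ grows only as $L\sqrt{H\ln(\sigma T)}$, a valid choice of $\sigma$ is $\mathrm{poly}(L,H,d,m,\ln(2T))$. ∎

## Appendix D. Supporting Technical Results

**Lemma 7.** *For an admissible system, $S^k$ and $V^k$ are nondecreasing in $k\in[0,H]$. The matrices $S^k$, $\Lambda^k$, $\mathcal R(S^k)$ and the greedy gain are $O(1)$-Lipschitz in $k$. At states and actions of norm $\lesssim\sigma$, the functions $Q^k_{f_\star},V^k_{f_\star},\pi^k_{f_\star}$ are within $1/T$ of those of the exact system.*

**Proof.** By dynamic programming, $z^\top S^kz$ is the minimum of
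$$\sum_{i=1}^H\lambda_i(k)\|z_i\|_G^2+\sum_{i=1}^{H-1}|a_i|^2,\qquad\lambda_i(k)=\min\{1,(k-i+1)_+\},$$
over trajectories with $z_1=z$ and $z_{i+1}=Az_i+Ba_i$. This proves monotonicity, and hence $\|S^k\|\le L$ and $\|G\|\le L$.

Let $i-1\le k<k'\le i$. Evaluating the $k'$-objective at a $k$-optimal trajectory gives $z^\top(S^{k'}-S^k)z\le(k'-k)\|z_i\|_G^2$. If $i=1$, then $z_i=z$. If $i\ge2$, then $\lambda_{i-1}(k)=1$, so $|z_{i-1}|^2+|a_{i-1}|^2\le L|z|^2$ and thus $|z_i|\lesssim|z|$. Hence $S^k$ is $O(1)$-Lipschitz in $k$.

The maps $\Lambda=I+B^\top SB$, $K=-\Lambda^{-1}B^\top SA$ and $\mathcal R(S)=A^\top SA-K^\top\Lambda K$ are $O(1)$-Lipschitz in $(A,B,S)$ when $S\succeq0$ and all three norms are at most $L$. This gives the remaining Lipschitz claims.

Iterating this bound at most $H$ times shows that these matrices differ between two admissible systems by at most $\sigma^H$ times the distance between the systems. The errors of $f_\star$ are therefore $\lesssim\sigma^2\cdot\sigma^H\cdot\sigma^{-H-3}/T$, which is below $1/T$. ∎

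**Lemma 8.** *If $P(v)=c+\langle g,v\rangle+v^\top Mv$ with $M$ symmetric, then $|c|+|g|+\|M\|\lesssim\max_{v\in\mathcal V_0}|P(v)|$.*

**Proof.** The coefficients are recovered from the identities
$$c=P(0),\qquad2g_i=P(\mathbf 1_i)-P(-\mathbf 1_i),\qquad2M_{ii}=P(\mathbf 1_i)+P(-\mathbf 1_i)-2P(0),$$
and, for $i\ne j$, $2M_{ij}=P(\mathbf 1_i+\mathbf 1_j)-P(\mathbf 1_i)-P(\mathbf 1_j)+P(0)$. ∎
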